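# Identification and Estimation of the Distribution of Seller Risk Aversion and Seller Values from Reserve Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that reserve prices separate sellers' risk aversion from their private values when neither is observed, both differ across sellers, and each seller appears once. We consider ascending auctions with arbitrarily dependent private values and a demand shifter whose support may be arbitrarily short. Allowing each seller her own analytic utility function, we characterize the identified set and show that the distribution of seller values and the mean Arrow–Pratt function are point identified. When Arrow–Pratt functions are proportional across sellers (CARA, CRRA, or an unknown analytic shape), the entire joint distribution of values and risk aversion is identified. With $L$ auctions, a minimum distance estimator converges at a polynomial rate for mean risk aversion and attains the minimax rate, $1/\log L$, for the joint distribution. Under regularity conditions, variation in the wealth of CRRA sellers identifies the joint distribution in any auction format, without a model of the bidders. This distinguishes seller risk aversion from entry, affiliation and interdependent values as a cause of low reserve prices.

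## 1 Introduction

Predicting how sellers respond to a change in an auction market, and whether they gain from it, requires knowing what the object is worth to them and how they weigh risk. Reserve prices carry information on both primitives, and they confound the two. A seller lowers her reserve when she values the object less, and also when she is more risk averse (Hu, Matthews and Zou (2010)). Empirical work usually imposes risk neutrality, and has often found reserves that look too low (Paarsch (1997), Haile and Tamer (2003)).

Gimenes, Qi and Srisuma (2025, GQS hereafter) give the first, and to our knowledge the only, identification result for seller risk aversion. They recover a risk parameter shared by all sellers. Each seller's value must be observed, and bidders must have independent private values (IPV). GQS also note that entry, affiliation and interdependent values can produce low reserves (Levin and Smith (1994, 1996), Hu, Matthews and Zou (2019)). They leave open how to tell these explanations from seller risk aversion.

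We remove these requirements in exchange for an exclusion restriction. Each seller has an unobserved value and an unobserved utility function, which may depend on each other in any way. Bidders may be asymmetric, correlated and unknown in number. We observe the reserve, whether the object sold, whether it sold above the reserve, and a scalar that shifts demand independently of the seller's type.

Theorem 1 describes exactly what these data reveal when utility functions are analytic and otherwise unrestricted. They determine the distribution of seller values, mean risk aversion at every price, and the reserves that would be set against any other population of bidders. Theorem 2, our main result, identifies the whole joint distribution of value and risk aversion when Arrow–Pratt functions are proportional. Thus one choice per seller reveals the distribution of two unobserved traits. For CARA and CRRA no restriction is placed on the distribution of risk aversion.

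The arguments rest on a geometric observation. Each seller can be represented by a curve in the plane, and her reserve is the point where it crosses a curve determined by demand. The data count the sellers' curves that pass above each point of a thin band. We weight the curves by $1/(\theta-\zeta)$, where $\theta$ is the risk parameter and $\zeta$ is not real. The difference between two observationally equivalent populations then becomes a holomorphic function of the virtual utility of a fictitious seller with risk parameter $\zeta$. It vanishes at prices that no seller chooses, so it vanishes throughout the band.

We next study estimation, with the bidder side unknown. Theorem 3 gives a polynomial rate for mean risk aversion and the rate $1/\log L$ for the joint distribution. Theorem 4 shows that the latter cannot be improved. Finally, Theorem 5 addresses the question left open by GQS. With seller wealth as the instrument, the joint distribution is identified without specifying the format, the entry process, or bidders' information and preferences.

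After a review of related work, Section 2 presents the model and Section 3 the identification results. Section 4 treats estimation, Section 5 covers other auction environments, and Section 6 concludes. All proofs are in the Appendix.

### Background Literature

Guerre, Perrigne and Vuong (2009) use exclusion restrictions to identify a utility function common to all *bidders*. Seller values have been inferred from reserve prices under risk neutrality (Elyakime et al. (1994)). In insurance, Cohen and Einav (2007) estimate a lognormal joint distribution of risk and risk aversion. Aryal, Perrigne and Vuong (2015) study its nonparametric identification, using claims as a second measurement. We have no second measurement.

Linear random coefficient models can be identified from regressors with small support; see Beran and Millar (1994), who also propose minimum distance estimation, and Gaillac and Gautier (2021). For nonlinear structural models, Hoderlein, Nesheim and Simoni (2017) rely on a completeness condition. Here the corresponding property is derived from the seller's problem.

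Several of our tools come from integral geometry. Strichartz (1982) uses a moment recursion to prove local uniqueness for the Radon transform, and Andersson and Boman (2014) obtain stability estimates for that problem. Complexifying a transport equation is a device of Novikov (2002) and Bal (2005). Support theorems for analytic transforms are due to Boman and Quinto (1987), Homan and Zhou (2017), and Mazzucchelli, Salo and Tzou (2023). We use the last of these for Theorem 5. After our reduction in Section 2, it would also yield Theorem 2 for a known analytic shape and bounded risk aversion. It does not cover an unknown shape, unbounded risk aversion, or the infinite-dimensional types of Theorem 1.

## 2 Model

A seller offers one object in an ascending auction and announces a reserve price in $\mathcal V=[v_0,v_1]$. The demand shifter $Z$ takes values in $\mathcal Z=[z_0,z_1]$, where $z_1-z_0>0$ may be arbitrarily small. Other covariates are held fixed.

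### 2.1 Bidders' behavior

Bidders have private values and stay in until the price reaches them. Let $V_1\ge V_2$ be the two highest values, counting absent bidders as having value $-\infty$. Let $F_k(\cdot|z)$ be the conditional CDF of $V_k$. At reserve $r$ the object sells if $V_1>r$, at the price $\max(r,V_2)$. With $f_1=\partial_rF_1$, define

$$\lambda(r|z)=\frac{F_2(r|z)-F_1(r|z)}{f_1(r|z)},\qquad J(r|z)=r-\lambda(r|z).$$

**Assumption M1.** *On $\mathcal V\times\mathcal Z$:*

*(i) $F_1$ is $C^2$, $F_2$ is $C^1$, $f_1>0$ and $F_2>F_1$;*

*(ii) $\partial_rJ>0$;*

*(iii) $\partial_z\lambda>0$.*

As in Aradillas-López, Gandhi and Quint (2013), only $F_1$ and $F_2$ matter to the seller. Under IPV, $\lambda$ is the inverse hazard rate and $J$ is the virtual valuation. M1(ii) is then the usual regularity condition, and M1(iii) says that $Z$ raises values in the hazard rate order.

### 2.2 Seller's behavior

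A seller with value $W$ and utility $U$ maximizes the expected utility

$$\Pi(r)=U(W)F_1(r|z)+U(r)\{F_2(r|z)-F_1(r|z)\}+\int_r^\infty U(t)\,dF_2(t|z),$$

which we take to be finite.

**Assumption M2.**

*(i) $U$ is $C^2$ on $\mathcal V$, with $U'>0$ and $U''\le0$;*

*(ii) $W\in[v_0,\bar w]$, where $v_0<\bar w<J(v_1|z_1)$.*

M2(ii) ensures that no seller wants a reserve near $v_1$. Let $A=-U''/U'$ be the Arrow–Pratt function on $\mathcal V$. The seller's type is $\tau=(W,A)$, and $\mu$ denotes its distribution. Her *markup curve* is

$$\Lambda_\tau(r)=\frac{U(r)-U(W)}{U'(r)}=\int_W^r\exp\Big(\int_t^rA\Big)dt .$$

It equals $r-W$ under risk neutrality. In general it solves

$$\Lambda_\tau'=1+A\Lambda_\tau,\qquad\Lambda_\tau(W)=0.\tag{1}$$

**Proposition 1.** Suppose M1 and M2 hold. The optimal reserve $\rho(\tau,z)$ is the unique solution in $\mathcal V$ of $\Lambda_\tau(r)=\lambda(r|z)$. It lies in $(W,v_1)$, is continuous and strictly increasing in $z$, and satisfies

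$$\rho(\tau,z)\le r\iff\Lambda_\tau(r)\ge\lambda(r|z).\tag{2}$$

Under IPV, this is the first-order condition in Proposition 2 of GQS.

### 2.3 Observables

We observe $Y=(R,Z,D_1,D_2)$, where $R=\rho(\tau,Z)$ and $D_k=\mathbf 1[V_k>R]$. Thus $D_1$ records a sale and $D_2$ a sale above the reserve.

**Assumption M3.**

*(i) $\tau$ is independent of $(Z,V_1,V_2)$, and $Z$ has support $\mathcal Z$;*

*(ii) the distribution of $R$ given $Z=z$ has no atoms, for every $z$.*

M3(i) is the exclusion restriction. Some such restriction is needed, because at a fixed $z$ any reserve $r$ is optimal for a risk-neutral seller with value $J(r|z)$. M3(ii) holds if $W$ is continuously distributed given $A$.

A *structure* is a triple $(F_1,F_2,\mu)$. Two structures are *equivalent* if they generate the same distribution of $Y$. A feature is *identified* if it is shared by all equivalent structures that satisfy the stated assumptions. Define

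$$N_\mu(r,y)=\mu\{\Lambda_\tau(r)\ge y\},\qquad\Omega=\{(r,y):v_0<r<v_1,\ \lambda(r|z_0)<y<\lambda(r|z_1)\}.$$

The band $\Omega$ is open and connected.

**Proposition 2.** Suppose M1–M3 hold. Then $\lambda(R|Z)$ is identified. If an equivalent structure has type distribution $\tilde\mu$, then $N_{\tilde\mu}=N_\mu$ on $\Omega$.

Differences among sellers move the reserve independently of the bidders. This is why dependence among bidders needs no restriction.

## 3 Identification

### 3.1 Unrestricted risk preferences

We begin with what can be learned without further assumptions. Functions with compact support in $\Omega$ are extended by zero.

**Proposition 3.** Suppose M1–M3 hold.

(i) For $z<z'$,

$$E[J(R|Z)\mid Z=z]-E[J(R|Z)\mid Z=z']=E\int_{\rho(\tau,z)}^{\rho(\tau,z')}A(r)\Lambda_\tau(r)\,dr .$$

(ii) For $g\in C^1_c(\Omega)$,

$$E\int g(r,\Lambda_\tau(r))\,dr=\iint N_\mu\,\partial_yg,\tag{3}$$

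$$E\int g(r,\Lambda_\tau(r))\Lambda_\tau(r)A(r)\,dr=-\iint N_\mu\,(\partial_rg+\partial_yg).\tag{4}$$

(iii) If all sellers share one function $A$, it is identified on the support of $R$.

Part (i) gives a test in the spirit of Berry and Haile (2014). The seller values implied by risk neutrality fall on average as demand strengthens. They stay constant if and only if almost every seller is risk neutral over the reserves she uses. Part (ii) identifies the local average $E[A(r)\mid\Lambda_\tau(r)=y]$, an analogue of the local average derivatives of Hoderlein and Mammen (2007).

To pass from the band to the population we need more smoothness. Let $\mathcal V_\delta$ be the set of complex numbers at distance less than $\delta$ from $\mathcal V$.

**Assumption A.** *There are constants $\delta>0$ and $K<\infty$ such that, almost surely, $A$ extends holomorphically to $\mathcal V_\delta$ with $|A|\le K$.*

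The constants need not be known. The class of types is infinite-dimensional, and CARA, CRRA and other sellers may be mixed in one population. No analyticity is asked of the bidders' distributions or of $\mu$.

**Theorem 1.** Suppose M1–M3 and A hold.

(i) A type distribution $\tilde\mu$ satisfying M2 and A belongs to an equivalent structure if and only if, for every $r\in\mathcal V$, $\Lambda_\tau(r)$ has the same distribution under $\tilde\mu$ as under $\mu$.

(ii) The distribution of $W$ and the function $\bar A(r)=E[A(r)]$, $r\in\mathcal V$, are identified. So is the distribution of reserve prices against any other bidder population satisfying M1(i)–(ii) and M2(ii).

By part (i), an arbitrarily small shift in demand is as informative about sellers as all possible shifts together.

Assumption A cannot be weakened to infinite differentiability. Suppose all sellers share $U$ and all reserves exceed $\bar w$. Make $U$ more concave below $\bar w$, and raise each $W$ so that the utility of keeping the object is unchanged. The data stay the same, while $\bar A$ and the distribution of $W$ change.

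Assumption A alone does not identify $\mu$. Define types through the inverses of their markup curves,

$$\Lambda_\tau^{-1}(y)=W+y-y^2\{\kappa+\eta\,c(y)\}.$$

Take either $c(y)=(1-y^2)\cos T+2y\sin T$ or $c(y)=(1+y^2)\cos T$, where $T$ is uniform on $[0,2\pi]$ and independent of $W$. For $0<\eta\ll\kappa\ll1$, equation (1) gives positive functions $A$ that satisfy Assumption A. The two populations differ, but $c(y)$ has the same distribution in both for every $y$. They are therefore equivalent.

### 3.2 The joint distribution of values and risk aversion

Now let sellers differ in the intensity of their risk aversion.

**Assumption P.** *$A(r)=\theta a(r)$, where $\theta\ge0$ varies across sellers and $a$ is a common, continuous, positive function on $\mathcal V$.*

CARA corresponds to $a=1$, and CRRA to $a(r)=1/r$ with $v_0>0$.

**Theorem 2.** Suppose M1–M3 and P hold.

(i) If $a$ is known, the joint distribution of $(W,\theta)$ is identified among all distributions on $[v_0,\bar w]\times[0,\infty)$.

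(ii) Suppose $a$ is unknown, real analytic on $\mathcal V$, and normalized by $a(v_1)=1$. If $\theta$ is bounded and $E[\theta]>0$, then $a$ and the joint distribution of $(W,\theta)$ are both identified.

Part (i) needs neither analyticity nor moments. It allows a mass of risk-neutral sellers, whose share is then identified. It also allows lognormal risk aversion, which is not determined by its moments. In either part, one can compute any supply-side welfare measure that involves prices in $\mathcal V$.

## 4 Risk-aversion estimator

Let $Y_1,\dots,Y_L$ be a random sample.

**Assumption S.** *For known $\delta>0$ and $M\ge1$:*

*(i) the partial derivatives of $F_1$ up to order two and of $F_2$ of order one are bounded by $M$, and $f_1$ and $\partial_rJ$ are at least $1/M$;*

*(ii) Assumption A holds with $\delta$ and $K=M^2$;*

*(iii) $Z$ has a density of at least $1/M$ on $\mathcal Z$, and the density of $R$ given $Z$ is at most $M$.*

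Let $\mathcal M$ be the set of structures that satisfy M1, M2, M3(i) and S(i)–(ii). Let $\mathcal M_P\subset\mathcal M$ contain those that satisfy P with $\theta\le M$, $a(v_1)=1$, and $a$ holomorphic and bounded by $M$ on $\mathcal V_\delta$. The bidder side and the shape $a$ are unknown.

Let $\mathcal F$ be the set of functions of $Y$ that are bounded by one and 1-Lipschitz in $(r,z)$. For a structure $m$, define

$$Q_L(m)=\sup_{f\in\mathcal F}\Big|\frac1L\sum_{l=1}^L\big\{f(Y_l)-E_m[f(Y)\mid Z=Z_l]\big\}\Big| .$$

The estimator $\hat m=(\hat F_1,\hat F_2,\hat\mu)$ minimizes $Q_L$ to within $1/L$. The minimum is over $\mathcal M$, or over $\mathcal M_P$ when the truth is assumed to lie there. Searching over a fixed countable dense subset makes $\hat m$ measurable.

The analysis passes through the discrepancy on the true band,

$$\varepsilon(\mu,\tilde\mu)=\iint_\Omega|N_\mu-N_{\tilde\mu}| .$$

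The positive constants below may depend on $\delta$, $M$, $\bar w$ and the true bidder side. They do not depend on the type distributions.

**Lemma 1.** Suppose M1–M3 and S hold. Then $E[\varepsilon(\mu,\hat\mu)]\le CL^{-1/84}$.

Under P, let $d(\mu,\tilde\mu)$ be the Wasserstein-1 distance between the two distributions of $(W,\theta)$.

**Lemma 2.** There are $C$ and $\alpha\in(0,1]$ such that the following hold, with $\varepsilon=\varepsilon(\mu,\tilde\mu)$.

(i) For type distributions from $\mathcal M$, $\sup_{\mathcal V}|\bar A_\mu-\bar A_{\tilde\mu}|\le C\varepsilon^\alpha$.

(ii) For type distributions from $\mathcal M_P$ and every integer $n\ge1$, $d(\mu,\tilde\mu)\le C/n+C^n\varepsilon^\alpha$.

**Theorem 3.** Suppose M1–M3 and S hold. For some $\gamma>0$,

$$E\sup_{\mathcal V}|\bar A_{\hat\mu}-\bar A_\mu|\le CL^{-\gamma}.$$

If the truth and the estimator lie in $\mathcal M_P$, then also $E[d(\hat\mu,\mu)]\le C/\log L$.

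We have not tried to optimize $\gamma$. The second rate is optimal.

**Theorem 4.** Fix a bidder side, a distribution of $Z$ and a shape $a$ that satisfy the conditions above, and let $M$ be large enough. There is $c>0$ such that, for all large $L$ and every estimator $\check\mu$,

$$\sup_\mu E[d(\check\mu,\mu)]\ge c/\log L .$$

The supremum is over the type distributions with shape $a$ that Theorem 3 covers. The bound holds even if the fixed objects are known and all bids are observed.

Taken together, the two theorems suggest that applications should report mean risk aversion first. Fine features of its distribution require far larger samples.

## 5 Other auction environments

With entry, interdependent values or first-price rules, the reserve also affects prices above it, and Proposition 1 fails. We now drop the model of the bidders altogether. A reserve $r\in\mathcal V$ simply produces a lottery: a sale with probability $s(r)$, at a random price $P\in[0,\bar p]$. The lotteries are unknown. We observe the reserve, whether the object sold, and the price.

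The seller has CRRA coefficient $\theta$ and observed wealth $1/X$. Up to an affine transformation, her utility from receiving $p$ when $X=x$ is

$$u(p;\theta,x)=\int_0^p(1+xt)^{-\theta}dt .$$

Let $(W,\theta)\in\mathcal T=[\underline w,\bar w]\times[0,\bar\theta]$ with $\underline w\ge0$, and let $X\in[0,\bar x]$. For a function $f$ of the price, define

$$\mathcal K_rf=\frac1{s'(r)}\frac{d}{dr}E_r\big[f(P)\mathbf 1[\text{sale}]\big].$$

Put $\Phi(r;\theta,x)=\mathcal K_ru(\cdot;\theta,x)$ and $J_k(r)=\mathcal K_r(p^k)$. The seller's first-order condition is $\Phi(r;\theta,x)=u(W;\theta,x)$. In the model of Section 2, $\mathcal K_rf=f(r)-\lambda f'(r)$ and $J_1=J$.

**Assumption G.**

*(i) $X$ is independent of $(W,\theta)$ and has infinite support. The lottery depends on the seller only through $R$. The support of $R$ has no isolated points.*

*(ii) $s(r)$ and $E_r[u(P;\theta,x)\mathbf 1[\text{sale}]]$ are real analytic on a neighborhood of $\mathcal V\times[0,\bar\theta]\times[0,\bar x]$. On this set $s'<0$ and $\partial_r\Phi>0$. On $\mathcal T\times[0,\bar x]$, $\Phi(v_0;\theta,x)<u(w;\theta,x)<\Phi(v_1;\theta,x)$.*

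*(iii) For each $r\in\mathcal V$ there is $k\ge2$ with $J_k(r)\ne J_1(r)^k$.*

G(i) is the exclusion restriction, and allows wealth to vary over an arbitrarily short interval. G(ii) makes the seller's problem analytic and single-peaked, with an interior solution.

G(iii) fails only if $\mathcal K_r$ is evaluation at a single price $w$. Every seller with value $w$ would then choose $r$, whatever her risk aversion and wealth, so the condition cannot be dropped. It is also very weak. Let $\pi(r)$ be the probability of a sale at exactly the reserve, and $H(t,r)$ the probability of a sale above $t\ge r$. If $P\ge r$ and we may differentiate under the integral,

$$\mathcal K_rf=f(r)+\frac1{s'(r)}\Big\{\pi(r)f'(r)+\int_r^{\bar p}f'(t)\,\partial_rH(t,r)\,dt\Big\}.$$

This can equal $f(w)$ for all polynomials $f$ only if $\pi(r)=0$ and $\partial_rH\le0$ almost everywhere. So G(iii) holds if the object sometimes sells at the reserve, as in ascending and second-price auctions. It also holds if a higher reserve makes some higher prices more likely, as in first-price auctions.

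**Theorem 5.** Suppose G holds. Then the joint distribution of $(W,\theta)$ is identified.

Entry, affiliation, interdependent values and bidder risk aversion all act through the lotteries. Under G, no combination of them can imitate a different distribution of seller risk aversion.

## 6 Conclusion

One reserve price per seller, together with a small exogenous shift in demand, identifies the distribution of seller values and mean risk aversion when utility functions are analytic. Under proportional risk aversion it identifies their joint distribution, for which we have found the optimal rate of estimation. A shift in seller wealth identifies the same distribution without a model of the bidders.

The results assume that sellers optimize exactly and hold no private information about demand. We have not derived limiting distributions, or the best polynomial rate for mean risk aversion. These are natural next steps toward applications.

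## Appendix

Appendix A proves the propositions and Appendix B the identification theorems. Appendix C proves the results of Section 4, and Appendix D proves Theorem 5. Constants $c$ and $C$ may change from line to line. We write $\Delta=\mu-\tilde\mu$ and $N=N_\mu-N_{\tilde\mu}$.

### A. The optimal reserve price and the observed band

**Proof of Proposition 1.** Differentiation gives $\Pi'=f_1U'(\lambda-\Lambda_\tau)$. For $r\le W$ we have $\Lambda_\tau\le0<\lambda$. On $[W,v_1]$, equation (1) gives

$$\partial_r(\Lambda_\tau-\lambda)=\partial_rJ+A\Lambda_\tau\ge\partial_rJ>0.\tag{A.1}$$

Also $\Lambda_\tau(v_1)\ge v_1-\bar w>\lambda(v_1|z)$. So $\Lambda_\tau-\lambda$ has a single zero, where it changes sign from negative to positive. This proves optimality and (2). By the implicit function theorem, $\partial_z\rho=\partial_z\lambda/(\partial_rJ+A\Lambda_\tau)>0$. ∎

**Proof of Proposition 2.** By M3(i), $E[D_k|R=r,Z=z]=1-F_k(r|z)$. Take an equivalent structure, marked by tildes. For almost every $z$, continuity gives $F_k(\cdot|z)=\tilde F_k(\cdot|z)$ on the support of $R$ given $Z=z$. By M3(ii) this support has no isolated points. Hence $f_1=\tilde f_1$ and $\lambda=\tilde\lambda$ on it.

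For $\tilde\mu$-almost every $\tau$, the reserve $\tilde\rho(\tau,z)$ lies in this support. It therefore solves $\Lambda_\tau=\lambda(\cdot|z)$ and equals $\rho(\tau,z)$. So $\rho(\cdot,z)$ has the same distribution under $\mu$ and $\tilde\mu$. This extends to every $z$ by continuity, and (2) gives the claim. ∎

**Proof of Proposition 3.** At the optimum, $J(\rho|z)=\rho-\Lambda_\tau(\rho)$. The derivative of $r-\Lambda_\tau(r)$ is $-A\Lambda_\tau$, which gives (i).

For (3), write $g(r,\Lambda_\tau(r))=\int\partial_yg\,\mathbf 1[\Lambda_\tau(r)\ge y]\,dy$, integrate in $r$, and take expectations. Next, the function $r\mapsto\int_{-\infty}^{\Lambda_\tau(r)}g(r,y)\,dy$ vanishes at both ends of $\mathcal V$. Integrating its derivative gives

$$\int g(r,\Lambda_\tau)(1+A\Lambda_\tau)\,dr=-\iint\partial_rg\,\mathbf 1[\Lambda_\tau(r)\ge y].$$

Taking expectations and subtracting (3) gives (4).

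For (iii), let $\nu$ be the measure on $\Omega$ defined by the left side of (3). Equivalent structures share $\nu$, and by (4) they share $yA(r)\nu$. So their functions $A$ agree on the projection of the support of $\nu$. This projection contains $\rho(\tau,z)$ for every $\tau$ in the support of $\mu$ and every interior $z$. Those points are dense in the support of $R$. ∎

### B. Identification

#### B.1 Additional lemmas

**Lemma B.1.** Let $O\subset\mathbb C$ be bounded, open and convex. Let $O_0\subset O$ be compact and $S\subset O$ a nondegenerate closed real interval. There are $C,\beta>0$ such that every holomorphic $G$ on $O$ with $|G|\le1$ satisfies $\sup_{O_0}|G|\le C(\int_S|G|)^\beta$.

**Proof.** Cauchy's estimate bounds $G'$ on $S$, so $\sup_S|G|\le C(\int_S|G|)^{1/2}$. Let $\omega$ be continuous on $\bar O$, harmonic on $O\setminus S$, equal to one on $S$, and zero on $\partial O$. Since $\log|G|$ is subharmonic, $|G|\le(\sup_S|G|)^{\omega}$ on $O$. This is the two-constants theorem. Finally, $\min_{O_0}\omega>0$. ∎

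**Lemma B.2.** Fix a bidder side satisfying M1 and the constants in Assumption A, and consider types that satisfy M2 and A. There are a disc $O$ centered at $v_1$, a bounded convex open set $\mathcal D$ with closure in the right half-plane, and $C,\alpha>0$ with the following properties. Every type has $\Lambda_\tau(O)\subset\mathcal D$. For all $\mu,\tilde\mu$ and every bounded holomorphic $\varphi$ on $\mathcal D$,

$$\sup_{r\in O}\Big|\int\varphi(\Lambda_\tau(r))\,\Delta(d\tau)\Big|\le C\,\varepsilon(\mu,\tilde\mu)^\alpha\sup_{\mathcal D}|\varphi| .$$

**Proof.** We draw an analytic demand curve inside the band and rotate it until it is vertical. The functions $\Lambda_\tau$ are holomorphic and uniformly bounded on $\mathcal V_\delta$. Approximating $\lambda(\cdot|z)$ in $C^1$ for an interior $z$, choose a polynomial $p$ with $\lambda(\cdot|z_0)<p<\lambda(\cdot|z_1)$ and $p'<1$ on $\mathcal V$. For $r^*\in[(\bar w+v_1)/2,v_1]$ and $t\in[0,1]$, put

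$$\Gamma(r,t)=t\{\Lambda_\tau(r)-p(r)\}+(1-t)(r-r^*).$$

All bounds that follow are uniform in $\tau$, $r^*$ and $t$.

We have $\Gamma\le-c$ for $r\le W$, $c\le\partial_r\Gamma\le C$ on $[W,v_1]$, and $\Gamma(v_1,t)\ge0$. So $\Gamma(\cdot,t)$ has a unique zero $r_t(\tau)$ in $\mathcal V$, and $\Lambda_\tau(r_t)\ge r_t-W\ge c$. Choose $[y_0,y_1]\subset(0,\infty)$ containing all these values $\Lambda_\tau(r_t)$ and all values of $\lambda$. Let $\mathcal D$ be its complex $y_0/2$-neighborhood.

The function $\Gamma$ is holomorphic and uniformly bounded on $\mathcal V_\delta\times\{|t|<2\}$, and $\partial_r\Gamma\ge c$ at its zero. By the implicit function theorem, $r_t$ extends holomorphically to a fixed convex neighborhood of $[0,1]$, with uniformly bounded derivative. Shrink this neighborhood so that $\Lambda_\tau(r_t)\in\mathcal D$ on it. Normalize $\sup_{\mathcal D}|\varphi|=1$. Then

$$G(t)=\int\varphi\big(\Lambda_\tau(r_t(\tau))\big)\,\Delta(d\tau)$$

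is holomorphic there and bounded by 2.

Let $p_t(r)=p(r)-(1-t)(r-r^*)/t$. For $t$ in a fixed interval $[t_0,1]$, $p_t$ lies strictly between $\lambda(\cdot|z_0)$ and $\lambda(\cdot|z_1)$. Moreover $\Lambda_\tau(r_t)=p_t(r_t)$, and $r_t\le r$ exactly when $\Lambda_\tau(r)\ge p_t(r)$. Since $\Delta$ has total mass zero,

$$G(t)=-\int_{\mathcal V}(\varphi\circ p_t)'(r)\,N(r,p_t(r))\,dr .$$

The derivative $(\varphi\circ p_t)'$ is uniformly bounded, and $|\partial_tp_t(r)|\ge|r-r^*|$. Integrate over $t$, and change variables from $t$ to $y=p_t(r)$ where $|r-r^*|\ge h$. This gives $\int_{t_0}^1|G|\le C(h+\varepsilon/h)$ for every $h>0$, hence $\int_{t_0}^1|G|\le C\sqrt\varepsilon$.

Lemma B.1 now bounds $G(0)=\int\varphi(\Lambda_\tau(r^*))\,\Delta(d\tau)$ by $C\varepsilon^{\beta/2}$. Take a disc around $v_1$ that every $\Lambda_\tau$ maps into $\mathcal D$. A second application of Lemma B.1, in the variable $r^*$, proves the claim on the concentric disc $O$ of half the radius. ∎

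#### B.2 Proofs of results

**Proof of Theorem 1.** If the structures are equivalent, then $\varepsilon=0$ by Proposition 2. Lemma B.2 gives $\int\Lambda_\tau(r)^j\,\Delta(d\tau)=0$ on $O$ for every $j\ge1$. By the identity theorem this holds on $\mathcal V_\delta$. Bounded random variables are determined by their moments, so $\Lambda_\tau(r)$ has the same distribution under $\mu$ and $\tilde\mu$ for every $r\in\mathcal V$.

Conversely, by (2), these distributions determine the distribution of reserves against any admissible bidder side. In particular, $\tilde\mu$ paired with the true bidder side reproduces the data. This proves (i) and the last claim of (ii).

The event $\{W\le r\}$ equals $\{\Lambda_\tau(r)\ge0\}$, so the distribution of $W$ is identified. For $r>\bar w$, equation (1) gives

$$\bar A(r)=\frac d{dr}E[\log\Lambda_\tau(r)]-E[1/\Lambda_\tau(r)].\tag{B.1}$$

The right side is identified, and $\bar A$ is holomorphic on $\mathcal V_\delta$. ∎

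**Proof of Theorem 2.** We begin with (i), and regard $\Delta$ as a signed measure in $\tau=(w,\theta)$. For a bounded function $h$ of $\theta$, define a complex measure $\nu[h]$ on $\Omega$ by

$$\int g\,d\nu[h]=\int h(\theta)\int_{\mathcal V}g(r,\Lambda_\tau(r))\,dr\,\Delta(d\tau).$$

Proposition 2 and (3) give $\nu[1]=0$. Fix $\zeta\in\mathbb C\setminus\mathbb R$ and put

$$\nu_\zeta=\nu[(\theta-\zeta)^{-1}],\qquad\mathcal L=\partial_r+(1+\zeta a(r)y)\,\partial_y .$$

*Step 1: a differential equation for $\nu_\zeta$.* For $g\in C_c^1(\Omega)$, equation (1) gives

$$0=\int\frac d{dr}g(r,\Lambda_\tau(r))\,dr=\int\big\{\mathcal Lg+(\theta-\zeta)\,ay\,\partial_yg\big\}(r,\Lambda_\tau(r))\,dr .$$

Divide by $\theta-\zeta$ and integrate against $\Delta$:

$$\int\mathcal Lg\,d\nu_\zeta=-\int ay\,\partial_yg\,d\nu[1]=0.\tag{B.2}$$

*Step 2: holomorphy.* Define

$$U_\zeta(r)=\int_{v_0}^r\exp\Big(-\zeta\int_{v_0}^ta\Big)dt,\qquad\Phi_\zeta(r,y)=U_\zeta(r)-yU_\zeta'(r).\tag{B.3}$$

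For real $\zeta$ and $y=\lambda$, this is the virtual utility of Sundararajan and Yan (2020). We have $\partial_r\Phi_\zeta=(1+\zeta ay)U_\zeta'$ and $\partial_y\Phi_\zeta=-U_\zeta'$. Since $ay>0$ on $\Omega$, their ratio is not real. So $\Phi_\zeta:\Omega\to\mathbb C$ is a local $C^1$ diffeomorphism. Also

$$\mathcal L\Phi_\zeta=0,\qquad\mathcal L\overline{\Phi_\zeta}=(\bar\zeta-\zeta)\,ay\,\overline{U_\zeta'}\ne0 .$$

Let $B\subset\Omega$ be a disc on which $\Phi_\zeta$ is a diffeomorphism. Let $\sigma$ be the image under $\Phi_\zeta$ of the measure $(\mathcal L\overline{\Phi_\zeta})\,\nu_\zeta$ restricted to $B$. For $G\in C_c^\infty(\Phi_\zeta(B))$, the chain rule gives

$$\mathcal L(G\circ\Phi_\zeta)=\big((\bar\partial G)\circ\Phi_\zeta\big)\,\mathcal L\overline{\Phi_\zeta}\quad\text{on }B.$$

So (B.2) says that $\int\bar\partial G\,d\sigma=0$. By Weyl's lemma, $\sigma$ has a holomorphic density. Hence the support of $\nu_\zeta$ either contains $B$ or misses it. The support is therefore both open and closed in $\Omega$.

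*Step 3: $\nu_\zeta=0$.* By M2(ii), for $r$ near $v_1$ every type has $\Lambda_\tau(r)\ge r-\bar w>\lambda(r|z_1)$. No markup curve enters that part of $\Omega$. Since $\Omega$ is connected, the support of $\nu_\zeta$ is empty.

*Step 4: $\Delta=0$.* Fix a real $g\in C_c(\Omega)$. The functional $h\mapsto\int g\,d\nu[h]$ is a finite signed measure in $\theta$. By Step 3 its Cauchy transform vanishes off the real line, so it is zero by Stieltjes inversion.

It follows that the image of $\Delta\otimes dr$ under $(w,\theta,r)\mapsto(\theta,r,\Lambda_\tau(r))$ vanishes on $[0,\infty)\times\Omega$. This map is continuous, and it is injective because $\Lambda_\tau(r)$ is strictly decreasing in $w$. So $\Delta\otimes dr$, and with it $|\Delta|\otimes dr$, vanishes on the set where $(r,\Lambda_\tau(r))\in\Omega$. By (2),

$$\int\{\rho(\tau,z_1)-\rho(\tau,z_0)\}\,|\Delta|(d\tau)=0 .$$

The integrand is strictly positive, so $\Delta=0$.

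For (ii), Assumption A holds, so Theorem 1 identifies $\bar A=E[\theta]\,a$. Then $a=\bar A/\bar A(v_1)$ is identified, and (i) applies. ∎

### C. Asymptotic theory for the estimator

**Proof of Lemma 1.**

*Step 1: fit.* Let $Q(m)=\sup_{f\in\mathcal F}|E\{f(Y)-E_m[f(Y)|Z]\}|$, which is zero at the truth. By Proposition 1 and S(i), $|\partial_z\rho|\le C$ throughout $\mathcal M$. So $E_m[f(Y)|Z=z]$ is $C$-Lipschitz in $z$. Hence $\sup_m|Q_L(m)-Q(m)|\le Cb_L$, where

$$b_L=\sup_{f\in\mathcal F}\Big|\frac1L\sum_lf(Y_l)-Ef(Y)\Big| .$$

Partitioning $\mathcal V\times\mathcal Z$ into cells of side $h$ gives $Eb_L\le C(h+h^{-1}L^{-1/2})$. Take $h=L^{-1/4}$. Then $Q(\hat m)\le\eta$, where $\eta=Cb_L+1/L$ and $E\eta\le CL^{-1/4}$.

From now on we hold the sample fixed and take expectations over a new observation. Since $\varepsilon$ is bounded, we may assume $\eta\le1$.

*Step 2: the bidder side.* Let $g_k=F_k-\hat F_k$. The function $g_k(R|Z)\{D_k-1+\hat F_k(R|Z)\}$ is a bounded multiple of an element of $\mathcal F$. Its mean is zero under $\hat m$ and $-Eg_k^2$ under the truth. So $Eg_k^2\le C\eta$.

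Fix $z$ and $t\in(0,1]$. Divide $\mathcal V$ into at most $C/t$ intervals of length at most $t/(4M)$. If $|\partial_rg_1|\ge t$ somewhere on one of them, then $|\partial_rg_1|\ge t/2$ throughout it. The part of that interval where $|g_1|\le t^3$ then has length at most $4t^2$. By S(iii) and Markov's inequality,

$$\Pr(|\partial_rg_1|\ge t)\le Ct+C\eta/t^6 .$$

Taking $t=\eta^{1/7}$ gives $E|\partial_rg_1|\le C\eta^{1/7}$, and hence $E|\lambda-\hat\lambda|(R|Z)\le C\eta^{1/7}$. The function $|\lambda-\hat\lambda|$ is bounded and $C$-Lipschitz, so the same bound holds under $\hat m$.

*Step 3: the seller side.* By (A.1), $|\rho(\tau,z)-\hat\rho(\tau,z)|\le M|\lambda-\hat\lambda|(\hat\rho(\tau,z)|z)$. With $\Delta=\mu-\hat\mu$, Steps 1 and 2 give

$$\Big|E\int f(\rho(\tau,Z),Z)\,\Delta(d\tau)\Big|\le C\eta^{1/7}$$

for every $f\in\mathcal F$ that depends only on $(r,z)$.

Let $\phi$ be 1-Lipschitz on $\mathcal V$ with $\phi(v_0)=0$. The function $\Psi(z)=\int\phi(\rho(\tau,z))\,\Delta(d\tau)$ is $C$-Lipschitz. Apply the last display to a fixed multiple of $\phi(r)(t-|z-z^*|)_+$. By S(iii),

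$$|\Psi(z^*)|\le Ct+C\eta^{1/7}/t^2 .$$

Take $t=\eta^{1/21}$ and the supremum over $\phi$. By (2), $\int|N(r,\lambda(r|z^*))|\,dr\le C\eta^{1/21}$ for every $z^*$. Since $\partial_z\lambda$ is bounded, $\varepsilon\le C\eta^{1/21}$. Jensen's inequality completes the proof. ∎

**Proof of Lemma 2.** For (i), apply Lemma B.2 to $\varphi(y)=\log y$ and $\varphi(y)=1/y$. By (B.1) and Cauchy's estimate, $|\bar A_\mu-\bar A_{\tilde\mu}|\le C\varepsilon^\alpha$ near $v_1$. Lemma B.1 extends this bound to $\mathcal V$, with a smaller exponent. We reduce $\alpha$ again below without comment.

*Step 1: a common shape.* For (ii), note that $\bar A_\mu(v_1)=E_\mu\theta$. Hence

$$E_{\tilde\mu}[\theta]\,|a-\tilde a|\le a\,|E_{\tilde\mu}\theta-E_\mu\theta|+|\bar A_\mu-\bar A_{\tilde\mu}|\le C\varepsilon^\alpha\quad\text{on }\mathcal V.$$

Replacing $\tilde a$ by $a$ moves each markup curve by at most $C\theta\sup_{\mathcal V}|a-\tilde a|$. This increases $\varepsilon$ by at most $C\varepsilon^\alpha$ and leaves the distribution of $(W,\theta)$ unchanged. So we may assume $\tilde a=a$.

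*Step 2: moments.* Let $m_{k,j}(r)=\int\theta^k\Lambda_\tau(r)^{-j}\,\Delta(d\tau)$. Shrink the disc $O$ to a fixed radius $\delta_1$ so that $|a|\ge1/2$ on it. Lemma B.2 gives $|m_{0,j}|\le CC_1^j\varepsilon^\alpha$ on $O$, for some $C_1\ge1$. By (1),

$$m_{k+1,j}=-\frac1a\Big(\frac{m_{k,j}'}j+m_{k,j+1}\Big).$$

Use Cauchy's estimate, reducing the radius by $\delta_1/(2n)$ at each step. For $j\ge n$, the factor $1/j$ offsets the resulting factor $n$. Induction on $k$ gives

$$|m_{k,j}(v_1)|\le CC_1^j\,(4/\delta_1+2C_1)^k\,\varepsilon^\alpha,\qquad k\le n\le j.\tag{C.1}$$

*Step 3: approximation.* Put $\xi=1/\Lambda_\tau(v_1)$, which lies in a fixed interval $[\xi_0,\xi_1]\subset(0,\infty)$. We have $\partial_w\Lambda_\tau(v_1)\le-1$ and $|\partial_\theta\Lambda_\tau(v_1)|\le C$. So a 1-Lipschitz function $f$ of $(w,\theta)$ is a $C$-Lipschitz function of $(\theta,\xi)$. Extend it to $[0,M]\times[\xi_0,\xi_1]$, and subtract a constant so that $|f|\le C$.

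By Jackson's theorem there is a polynomial $P_n$, of degree at most $n$ in each variable, with $|f-P_n|\le C/n$. Since $P_n$ is bounded on the rectangle, its coefficients have absolute sum at most $C^n$. Fix an integer $q\ge2\xi_1/\xi_0$, and let

$$B_n(\xi)=\Pr\{\mathrm{Binomial}(qn,\xi/\xi_1)\ge n\}.$$

This polynomial has degree at most $qn$ and is divisible by $\xi^n$. Its coefficients have absolute sum at most $C^n$. By Chebyshev's inequality, $0\le1-B_n\le C/n$ on $[\xi_0,\xi_1]$.

Thus $|f-P_nB_n|\le C/n$, and (C.1) applies to every monomial of $P_nB_n$. This gives $|\int f\,d\Delta|\le C/n+C^n\varepsilon^\alpha$. ∎

**Proof of Theorem 3.** Lemma 1 and Jensen's inequality give $E\varepsilon^\alpha\le CL^{-\alpha/84}$. Apply Lemma 2, with $n=\lceil c\log L\rceil$ for a small $c$. ∎

**Proof of Theorem 4.** Describe a type by $(u,\theta)$, where $u=U_\theta(w)$ in the notation of (B.3). The types with $w\in(v_0,\bar w)$ and $\theta\in(0,1)$ contain a closed square $B$ with center $(u_0,\theta_0)$ and side $6b$.

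Put $\phi(\theta)=\Phi_\theta(r,\lambda(r|z))$ and $\dot\phi=\partial_r\phi$. By (2), $R\le r$ exactly when $u\le\phi(\theta)$. So a density $f$ on $B$ gives $R$ the conditional density

$$h_f(r|z)=\int f(\phi(\theta),\theta)\,\dot\phi(\theta)\,d\theta .$$

Both $\phi$ and $\dot\phi$ are entire in $\theta$ and real on the real line. They are bounded on compact sets, uniformly in $(r,z)$.

Let $\chi(x)=\sqrt{n/\pi}\int_{-b}^be^{-n(x-t)^2}dt$. For real $x$ and $t$,

$$0\le\chi(x)\le1,\qquad|\chi(x+it)|\le e^{nt^2}\chi(x),\qquad\chi(x)\le e^{-4nb^2}\ \text{ if }|x|\ge3b .$$

Define $\psi=\cos(n\theta)\chi(\theta-\theta_0)\chi(u-u_0)\mathbf 1_B$. Up to an error $Ce^{-4nb^2}$, $h_\psi$ is the real part of

$$\int_{\theta_0-3b}^{\theta_0+3b}e^{in\theta}\,\chi(\theta-\theta_0)\,\chi(\phi(\theta)-u_0)\,\dot\phi(\theta)\,d\theta .$$

At height $\operatorname{Im}\theta=t\in[0,1]$ above this segment, $|\operatorname{Im}\phi|\le C_2t$. For $t\le t_1=1/(2+2C_2^2)$, the integrand is therefore at most $Ce^{-nt/2}\chi(\operatorname{Re}\theta-\theta_0)$ in modulus. Move the contour to the other three sides of the rectangle of height $t_1$. Each side contributes an exponentially small amount, so $\sup|h_\psi|\le Ce^{-cn}$. Integrating in $r$ also gives $|\int\psi|\le Ce^{-cn}$.

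Let $\mu_\pm$ have densities proportional to $\mathbf 1_B\pm\psi$. Their reserve densities are bounded uniformly in $n$, so both are admissible for large $M$. These reserve densities differ by at most $Ce^{-cn}$. All other observables have the same distribution given $(R,Z)$. With $n=\lceil C\log L\rceil$, the two distributions of the sample are within $1/2$ in total variation.

The function $\cos(n\theta)/n$ is 1-Lipschitz, and $\int\psi\cos(n\theta)\to2b^2$ because $\chi\to\mathbf 1_{[-b,b]}$ in $L^1$. Hence $d(\mu_+,\mu_-)\ge c/n$. By Le Cam's two-point inequality, every estimator has risk at least $d(\mu_+,\mu_-)/4$ under one of the two distributions. ∎

### D. Other auction environments

We use the following support theorem. It is the case of curves in the plane in Theorem 1.8 of Mazzucchelli, Salo and Tzou (2023), with the weight chosen so that their transform is the image measure.

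**Lemma D.1.** Let $\mathcal U\subset\mathbb R^2$ be open, $I$ an open interval, and $b$ real analytic on $\mathcal U\times I$. Suppose that for each $\xi\in I$ the map $\tau\mapsto(b(\tau,\xi),\partial_\xi b(\tau,\xi))$ is injective with invertible Jacobian. Let $\Delta$ be a signed measure with compact support in $\mathcal U$, and let $s_0=b(\tau_0,\xi_0)$. Suppose $\Delta$ vanishes where $b(\cdot,\xi_0)<s_0$. Suppose also that its image under $b(\cdot,\xi)$ vanishes on a fixed neighborhood of $s_0$, for all $\xi$ near $\xi_0$. Then $\Delta$ vanishes near $\tau_0$.

The reserve function need not satisfy this rank condition at any observed wealth. We show that it does so for very wealthy sellers on a thin strip of types, and that this is enough.

**Proof of Theorem 5.**

*Step 1: reduction to small $x$.* The derivative of expected utility is $-s'(r)\{u(w;\theta,x)-\Phi(r;\theta,x)\}$. By G(ii), its unique zero $\rho(w,\theta,x)$ is the optimal reserve. It is analytic near $\mathcal T\times[0,\bar x]$ and increasing in $w$.

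The functions $s$ and $E_r[u(P;\theta,x)\mathbf 1[\text{sale}]]$ are regressions of observables on $R$. As in Proposition 2, equivalent structures therefore share $\Phi$ on the support of $R$, and we may use the same $\rho$ for both.

The moments $\int\rho(\cdot,x)^j\,d\Delta$ are analytic on $[0,\bar x]$ and vanish on the infinite support of $X$. So the image of $\Delta$ under $\rho(\cdot,x)$ is zero for every $x\in[0,\bar x]$. The same holds for $y=J_1\circ\rho$. Since $\Phi(\cdot;\theta,0)=J_1$, we have $J_1'>0$ and $y(w,\theta,0)=w$.

*Step 2: expansion at the edge of the support.* Suppose $\Delta\ne0$. Let $w_1$ be the smallest value of $w$ on its support, and let $r_1=J_1^{-1}(w_1)$. For small $x$,

$$\Phi(r_1;\theta,x)-u(w_1;\theta,x)=\sum_{j\ge1}\binom{-\theta}{j}\frac{J_{j+1}(r_1)-w_1^{j+1}}{j+1}\,x^j .$$

By G(iii) there is a smallest $k\ge1$ with $J_{k+1}(r_1)\ne w_1^{k+1}$. The first-order condition then gives

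$$y(w_1,\theta,x)=w_1+q(\theta)x^k+O(x^{k+1}),$$

where $q$ is a nonzero multiple of $\theta(\theta+1)\cdots(\theta+k-1)$. So $q'\ne0$ on a compact interval $\Theta$ whose interior contains $[0,\bar\theta]$. Taking $\Theta$ close enough to $[0,\bar\theta]$, we can write

$$y(w,\theta,x)=w+q(\theta)x^k+(w-w_1)\,x\,e_1+x^{k+1}e_2,$$

with $e_1$ and $e_2$ analytic near $\{w_1\}\times\Theta\times\{0\}$.

*Step 3: rescaling.* For small $h>0$, put $w=w_1+h^kv$ and $x=h\xi$. Define

$$b_h(v,\theta,\xi)=h^{-k}(y-w_1)=v+q(\theta)\xi^k+h\,(v\xi e_1+\xi^{k+1}e_2).$$

Let $\bar q=\max_\Theta|q|$, $\mathcal U=(-1,2\bar q+5)\times\operatorname{int}\Theta$ and $I=(1/2,2)$. As $h\to0$, $b_h$ converges in $C^2$ on the closure of $\mathcal U\times I$ to $b_0=v+q(\theta)\xi^k$.

The map $(v,\theta)\mapsto(b_0,\partial_\xi b_0)$ is bi-Lipschitz on the rectangle $\mathcal U$, uniformly in $\xi\in I$. The corresponding map for $b_h$ differs from it by a map with Lipschitz constant $O(h)$. So $b_h$ satisfies the rank condition of Lemma D.1 for small $h$.

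*Step 4: contradiction.* Let $\tau_0$ minimize $b_h(\cdot,1)$ over the support of $\Delta$, with minimum $s_0$. The support lies in $\{v\ge0\}$ and meets $\{v=0\}$. Hence $s_0\le\bar q+1$ for small $h$. Since $b_h$ increases in $v$, types with $v\ge2\bar q+4$ have $b_h\ge\bar q+3$ for small $h$ and $\xi$ near 1.

The restriction of $\Delta$ to $\{v\le2\bar q+4\}$ therefore has compact support in $\mathcal U$ and agrees with $\Delta$ near $\tau_0$. By Step 1, its image under $b_h(\cdot,\xi)$ vanishes below $s_0+1$ for all $\xi$ near 1. Lemma D.1 shows that $\Delta$ vanishes near $\tau_0$, which contradicts the choice of $\tau_0$. ∎
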